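# Adversarial risk via a Brunn–Minkowski inequality for couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal adversarial risk in binary classification equals the largest mass that can be matched between the two classes within twice the adversary's budget. We prove that, for the Euclidean distance, this quantity satisfies the Brunn–Minkowski, Prékopa–Leindler and Borell–Brascamp–Lieb inequalities. The result holds for arbitrary densities in every dimension, with sharp exponents, and the classical inequalities are the case of zero budget. It follows that the optimal adversarial risk of any two log-concave classes is a log-concave function of the budget. We deduce sharp dimension-free bounds on the risk, show that optimal classifiers have less boundary per unit of risk as the budget grows, and extend log-concavity to the hinge, logistic and exponential losses. The proof combines a coupling of two transport plans with a fixed-point argument. For $\ell_\infty$ attacks, log-concavity fails.

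## 1 Introduction

Bhagoji, Cullina and Mittal [3] and Pydi and Jog [19] identified the smallest error $R^*_\epsilon$ attainable against an adversary of budget $\epsilon$. For two equally likely classes,
$$2R^*_\epsilon=1-D_\epsilon=\max\ \mathbb P(|X-Y|\le 2\epsilon),$$
where the maximum is over all couplings of the class distributions. Pydi and Jog asked how far the optimal risk and classifier can move from their Bayes counterparts. They answered this for normal, uniform and triangular distributions on the line by constructing optimal couplings. In higher dimensions such constructions rely on symmetry, and we know of no formula even for two general Gaussians in the plane.

We therefore look for laws that the optimum obeys when it cannot be computed. All three families above are log-concave. For *independent* log-concave $X$ and $Y$, Prékopa's theorem [18] shows that $\mathbb P(|X-Y|\le t)$ is log-concave in $t$. This suggests two questions.

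**Question 1.** Do Prékopa's theorem, and the Brunn–Minkowski theory behind it, survive maximization over couplings?

**Question 2.** What can be said about the optimal risk and classifier at every budget, uniformly in the dimension?

Neither side of transport duality gives a direct answer. On the primal side, one pairing of particles must control the densities of both classes. On the dual side, the infimum runs over arbitrary sets, whose individual risk curves need not be log-concave.

### Our contributions

1. We answer Question 1 affirmatively. Theorem 1 is the full Borell–Brascamp–Lieb inequality for matched mass. It assumes no convexity or smoothness of the densities.
2. We show that the optimal risk inherits the concavity of the class distributions, jointly in the budget and in translations (Theorem 2). For log-concave classes this holds in any separable Hilbert space, and so it covers all pairs of Gaussians.
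3. We address Question 2 for log-concave classes with sharp two-sided risk bounds, a monotonicity law for the area of optimal decision boundaries, and an analogue of Anderson's theorem.
4. We extend log-concavity to the standard surrogate losses (Theorem 3), and disprove it for $\ell_\infty$ attacks (Theorem 4).

**Structure:** Section 2 gives the model and earlier work. Section 3 proves the main inequality. Section 4 applies it to the $0$-$1$ loss, and Section 5 to continuous losses. Section 6 contains the extremal examples and the counterexample.

**Notation:** Measures are finite and Borel, and a density is identified with its measure. We write $\psi_\#\Pi$ for the image of $\Pi$ under $\psi$, and $A^{\oplus t}$ for the union of the closed $t$-balls centered in $A$. Given $\lambda\in(0,1)$ and $a,b>0$, put
$$M_\gamma(a,b)=\big((1-\lambda)a^\gamma+\lambda b^\gamma\big)^{1/\gamma}.$$
At $\gamma=-\infty,0,\infty$ this means the minimum, $a^{1-\lambda}b^\lambda$ and the maximum. We set $M_\gamma(a,b)=0$ if $ab=0$. A function $f\geq0$ is *$\gamma$-concave* if $f((1-\lambda)x_0+\lambda x_1)\ge M_\gamma(f(x_0),f(x_1))$ for all $x_0,x_1,\lambda$. The case $\gamma=0$ is log-concavity.

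## 2 Adversarial risk and matched mass

### 2.1 The model

Let $\mu$ and $\nu$ be the two class distributions multiplied by their priors. A classifier is a Borel set $A$, on which it declares the class of $\nu$. Against a data perturbing adversary,
$$R_\epsilon(A)=\mu(A^{\oplus\epsilon})+\nu\big((A^c)^{\oplus\epsilon}\big),\qquad R^*_\epsilon=\inf_A R_\epsilon(A).$$
The dilated sets are analytic, hence measurable for the completed measures.

**Definition 1 (Matched mass).** For any two measures $\mu,\nu$ and $t\ge0$, let $m_t(\mu,\nu)$ be the supremum of the total mass of a measure on $\{(x,y):|x-y|\le t\}$ whose marginals are at most $\mu$ and $\nu$.

The next lemma collects standard facts. Part (b) is the transport formula of [3, 19], with general priors as in [20].

**Lemma 1 (Proof in Appendix A).** *In a separable Banach space the following hold.*

(a) $m_t(\mu,\nu)=\inf\{\mu(S^c)+\nu(S^{\oplus t}): S\text{ compact}\}$. *In particular, $m_t$ is monotone, positively homogeneous, and $1$-Lipschitz in each measure for the total variation norm.*

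(b) $R^*_\epsilon=m_{2\epsilon}(\mu,\nu)$.

(c) *The map $(\mu,\nu)\mapsto m_t(\mu,\nu)$ is weakly upper semicontinuous. It does not decrease if both measures are pushed forward by the same contraction, or convolved with the same probability measure.*

### 2.2 Related work

**Dependence on the budget:** Exact risk curves are given in [19] for the univariate families above, and in [3] for Gaussians with a common covariance. García Trillos and Murray [10] describe optimal boundaries by an evolution equation in $\epsilon$. Bungert and Stinson [7] identify the weighted perimeter that governs the limit $\epsilon\to0$. Morris, Murray and Stinson [17] bound the Hausdorff distance between adversarial and Bayes classifiers under nondegeneracy assumptions. Concentration of measure gives lower bounds on the risk [9]. To our knowledge, no published result gives concavity of the risk curve for a general multivariate family.

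**Brunn–Minkowski theory:** The functional Brunn–Minkowski inequalities are due to Prékopa, Leindler, Borell, and Brascamp and Lieb [4, 5, 18]. Gardner [11] gives a survey. The determinant estimate in our proof is the one in McCann's displacement convexity [15]. Generalized geodesics [1] interpolate one measure while controlling its transport cost to a fixed second measure. Here both measures move, and the constraint on distances is pointwise.

**Tools from optimal transport:** We use quadratic partial transport [8] as an auxiliary problem. The bilinear form with which we couple two plans is the Kim–McCann pseudo-metric of the quadratic cost [14]. Turning monotonicity into a Lipschitz parametrization is Minty's idea, as used in [16].

## 3 A Brunn–Minkowski inequality for couplings

**Theorem 1.** *Let $\lambda\in(0,1)$, $\gamma\in[-1/d,\infty]$ and $\kappa=\gamma/(1+d\gamma)\in[-\infty,1/d]$. Let $f_0,f_1,f,g_0,g_1,g:\mathbb R^d\to[0,\infty)$ be integrable Borel functions such that, for all $x_0,x_1,y_0,y_1$,*
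$$\begin{aligned}f((1-\lambda)x_0+\lambda x_1)&\ge M_\gamma(f_0(x_0),f_1(x_1)),\\ g((1-\lambda)y_0+\lambda y_1)&\ge M_\gamma(g_0(y_0),g_1(y_1)).\end{aligned}\tag{1}$$
*Then, for the Euclidean distance and all $t_0,t_1\ge0$,*
$$m_{(1-\lambda)t_0+\lambda t_1}(f,g)\ \ge\ M_\kappa\big(m_{t_0}(f_0,g_0),\,m_{t_1}(f_1,g_1)\big).\tag{2}$$

Since $m_0(f,g)=\int\min(f,g)$, the case $t_0=t_1=0$ is equivalent to the Borell–Brascamp–Lieb inequality. In particular, $\kappa$ cannot be improved.

For compact sets, $m_t(K,L):=m_t(\mathbf 1_K,\mathbf 1_L)$ is the largest volume that can be carried from $K$ into $L$, without compression, by moves of length at most $t$. Taking $\gamma=\infty$ and $\lambda=1/2$, and dilating by $2$, gives the geometric form.

**Corollary 1.** *For compact sets $K_0,K_1,L_0,L_1\subset\mathbb R^d$,*
$$m_{t_0+t_1}(K_0+K_1,L_0+L_1)^{1/d}\ge m_{t_0}(K_0,L_0)^{1/d}+m_{t_1}(K_1,L_1)^{1/d},$$
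*provided both terms on the right are positive.*

### 3.1 Proof of Theorem 1

We work with quadruples $q=(x_0,y_0,x_1,y_1)\in(\mathbb R^d)^4$, and write
$$\bar x=(1-\lambda)x_0+\lambda x_1,\qquad \bar y=(1-\lambda)y_0+\lambda y_1.$$
Recall that a set of pairs $(u,v)$ is *cyclically monotone* if $\sum_j\langle u^j,v^j-v^{j+1}\rangle\ge0$ for every finite cycle of its elements.

**Definition 2 (Aligned sets).** A set $Q$ of quadruples is *aligned* if the three sets
$$\{(x_0,y_0):q\in Q\},\qquad\{(x_1,y_1):q\in Q\},\qquad\big\{\big((x_0,y_0),(y_1,x_1)\big):q\in Q\big\}$$
are cyclically monotone.

The order of $y_1$ and $x_1$ in the third set matters. That condition arises from maximizing the cross term $\langle x_0,y_1\rangle+\langle y_0,x_1\rangle$. Its purpose is to control the densities of $\bar x$ and $\bar y$ at once.

**Lemma 2.** *Assume (1) with $\gamma=-1/d$. Let $\Pi$ be a probability measure with compact aligned support, whose four marginals on $\mathbb R^d$ are absolutely continuous. If $\Pi'\le\Pi$ and $(x_i)_\#\Pi'\le f_i$ for $i=0,1$, then $\bar x_\#\Pi'\le f$. The same holds with $y,g$ in place of $x,f$.*

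Matchings that attain $m_t$ need not be cyclically monotone, so we cannot apply Lemma 2 to them. We ask for less: each quadruple charges a fraction $\omega$ of its mass to the first class, and the rest to the second. Alignment can then be achieved for any prescribed $\omega$.

**Lemma 3.** *Let $\mu_i,\nu_i$ be compactly supported measures on $\mathbb R^d$ with $m_{t_i}(\mu_i,\nu_i)>1$ for $i=0,1$. Let $0<\delta<1/2$, and let $\omega:(\mathbb R^d)^4\to[\delta,1-\delta]$ be continuous. There is a probability measure $\Pi$ with compact aligned support such that, for $i=0,1$,*
$$(x_i)_\#(\omega\Pi)\le\mu_i,\qquad (y_i)_\#((1-\omega)\Pi)\le\nu_i,\qquad |x_i-y_i|\le t_i\ \text{ on }\operatorname{supp}\Pi.\tag{3}$$

*Proof of Theorem 1.* We may assume that both matched masses on the right of (2) are positive. Choose $0<c_i<m_{t_i}(f_i,g_i)$ and put $c=M_\kappa(c_0,c_1)$. For $a_0,a_1\ge0$,
$$\frac{M_\gamma(a_0,a_1)}{c}=M_\gamma(a_0,a_1)\,M_{-\kappa}\Big(\frac1{c_0},\frac1{c_1}\Big)\ge M_{-1/d}\Big(\frac{a_0}{c_0},\frac{a_1}{c_1}\Big).$$
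This is Hölder's inequality for means, since $\gamma-\kappa\ge0$ and $1/\gamma-1/\kappa=-d$. For $\gamma=0$ it is $M_0\ge M_{-1/d}$.

Divide $f_i,g_i$ by $c_i$, and $f,g$ by $c$. As $c_i$ may be taken arbitrarily close to $m_{t_i}(f_i,g_i)$, it suffices to prove the following statement:

> If (1) holds with $\gamma=-1/d$ and $m_{t_i}(f_i,g_i)>1$ for $i=0,1$, then $m_t(f,g)\ge1$, where $t=(1-\lambda)t_0+\lambda t_1$.

Restricting $f_i,g_i$ to a large ball preserves these hypotheses.

Fix a compact set $S$, and numbers $\eta>0$ and $0<\delta<1/2$. Apply Lemma 3 to $(f_i,g_i)$ with
$$\omega(q)=\delta+(1-2\delta)\min\{1,\operatorname{dist}(\bar x,S)/\eta\}.$$
Since $\omega$ and $1-\omega$ are at least $\delta$, the four marginals of $\Pi$ are absolutely continuous. Lemma 2 gives $\bar x_\#(\omega\Pi)\le f$ and $\bar y_\#((1-\omega)\Pi)\le g$. Hence
$$\int_{S^c}f+\int_{S^{\oplus(t+\eta)}}g\ \ge\ \int\Big[\omega\,\mathbf 1\{\bar x\notin S\}+(1-\omega)\,\mathbf 1\{\bar y\in S^{\oplus(t+\eta)}\}\Big]\,d\Pi .$$
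On the support of $\Pi$ we have $|\bar x-\bar y|\le t$. There are three cases.

- If $\bar x\in S$, the second term of the integrand equals $1-\delta$.
- If $0<\operatorname{dist}(\bar x,S)<\eta$, both indicators equal $1$, and so does the integrand.
- If $\operatorname{dist}(\bar x,S)\ge\eta$, the first term equals $1-\delta$.

The integral is therefore at least $1-\delta$. Letting $\delta,\eta\downarrow0$ gives $\int_{S^c}f+\int_{S^{\oplus t}}g\ge1$. Lemma 1(a) completes the proof. ∎

### 3.2 Proof of Lemma 2

Alignment is preserved by exchanging the letters $x$ and $y$, so we treat only $\bar x$. Let $Q=\operatorname{supp}\Pi$. For $q,q'\in Q$, write $\Delta x_i=x_i'-x_i$, and similarly for the other coordinates.

**Step 1: Strong monotonicity.** Let $Q_k$ be the set of $q\in Q$ such that
$$\langle\Delta x_i,\Delta y_i\rangle\ge\tfrac1k\big(|\Delta x_i|^2+|\Delta y_i|^2\big)\qquad\text{for all }q'\in Q\text{ and }i=0,1.\tag{4}$$
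These sets are compact and increase with $k$. We claim that their union has full $\Pi$-measure.

Fix $i$ and omit it from the notation. By Rockafellar's theorem, the pairs $(x,y)$ lie in the subdifferential of a convex function $\varphi$. We may take $\varphi$ finite on $\mathbb R^d$, because $Q$ is bounded. By Alexandrov's theorem [22, Theorem 14.25], at almost every $x$ there is a symmetric matrix $T\succeq0$ such that
$$y'=\nabla\varphi(x)+T(x'-x)+o(|x'-x|)\qquad\text{uniformly over }y'\in\partial\varphi(x').$$
When $\nabla\varphi$ pushes one absolutely continuous probability measure to another, as it does here, $T$ is invertible almost everywhere for the first measure [15, Theorem 4.4].

At such a point, the expansion gives the inequality in (4) for some $k$ and all $x'$ in a neighborhood of $x$. Outside that neighborhood, use
$$\langle\Delta x,\Delta y\rangle\ge\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle.$$
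The right side is convex in $x'$ and has a strict minimum of zero at $x$. It is therefore bounded below there by a positive constant. Since $Q$ is bounded, the claim follows.

**Step 2: Parametrization by $\bar x$.** Fix $k$. For $q,q'\in Q_k$,
$$\begin{aligned}\langle\Delta\bar x,\Delta\bar y\rangle={}&(1-\lambda)^2\langle\Delta x_0,\Delta y_0\rangle+\lambda^2\langle\Delta x_1,\Delta y_1\rangle\\&+\lambda(1-\lambda)\big(\langle\Delta x_0,\Delta y_1\rangle+\langle\Delta y_0,\Delta x_1\rangle\big).\end{aligned}$$
The last term is nonnegative by alignment. By (4), the sum is at least $c|\Delta q|^2$ for some $c=c(k,\lambda)>0$. Since $|\Delta\bar y|\le|\Delta q|$, we obtain $|\Delta\bar x|\ge c|\Delta q|$.

Thus $\bar x$ is injective on $Q_k$, with a Lipschitz inverse $z\mapsto q(z)$ on the compact set $Z=\bar x(Q_k)$. Extend this inverse to a Lipschitz map on $\mathbb R^d$. Let $U_i(z)$ and $V_i(z)$ be the derivatives of its components $x_i(z)$ and $y_i(z)$, which exist almost everywhere.

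Put $\rho=\bar x_\#(\Pi'|_{Q_k})$. For compact $K\subset Z$, the area formula gives
$$\rho(K)\le\int_{x_i(K)}f_i\le\int_K f_i(x_i(z))\,|\det U_i(z)|\,dz.$$
Hence $\rho$ has a density, and almost everywhere on $Z$,
$$\rho(z)\le f_i(x_i(z))\,|\det U_i(z)|\qquad(i=0,1).\tag{5}$$

**Step 3: The Jacobians.** Let $z$ be a density point of $Z$ at which $q(\cdot)$ is differentiable, (5) holds, and $\rho(z)>0$. Then $U_0$ and $U_1$ are invertible.

For each $e\in\mathbb R^d$, the set $Z$ contains points $z+he+o(h)$ as $h\downarrow0$. Alignment and (4) are invariant under translations and dilations, and they pass to limits. So the subspace
$$\{(U_0e,V_0e,U_1e,V_1e):e\in\mathbb R^d\}$$
is aligned, and $\langle U_ie,V_ie\rangle\ge|U_ie|^2/k$. In the same way, $\bar x(q(z))=z$ on $Z$ gives
$$(1-\lambda)U_0+\lambda U_1=I.\tag{6}$$

If a subspace $\{(Ue,Ve)\}$ is cyclically monotone, so is the graph of $U^{\mathsf T}V$. That matrix is then the Hessian of a convex function, hence symmetric and positive semidefinite. Applying this to the first two sets in Definition 2 shows that $T_i=V_iU_i^{-1}$ is symmetric, and it is positive definite by the bound above. Applying it to the third shows that
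$$N=U_0^{\mathsf T}V_1+V_0^{\mathsf T}U_1=U_0^{\mathsf T}(T_0+T_1)U_1$$
is symmetric and positive semidefinite. It is also invertible. Therefore
$$U_1U_0^{-1}=(T_0+T_1)^{-1}\cdot U_0^{-\mathsf T}NU_0^{-1}$$
is a product of two positive definite matrices, and its eigenvalues $s_1,\dots,s_d$ are positive.

Now (6), superadditivity of the geometric mean, and (5) give
$$\begin{aligned}1&=|\det U_0|^{1/d}\prod_{j=1}^d(1-\lambda+\lambda s_j)^{1/d}\\&\ge(1-\lambda)|\det U_0|^{1/d}+\lambda|\det U_1|^{1/d}\\&\ge\rho(z)^{1/d}\Big[(1-\lambda)f_0(x_0(z))^{-1/d}+\lambda f_1(x_1(z))^{-1/d}\Big].\end{aligned}$$
That is, $\rho(z)\le M_{-1/d}\big(f_0(x_0(z)),f_1(x_1(z))\big)\le f(z)$. We have shown that $\bar x_\#(\Pi'|_{Q_k})\le f$. Letting $k\to\infty$ proves the lemma. ∎

### 3.3 Proof of Lemma 3

**Step 1: A fixed point.** Suppose first that $\mu_i$ and $\nu_i$ have finite supports $\mathcal X_i$ and $\mathcal Y_i$. Consider tuples consisting of

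- weights $a_i\in[\delta,1]^{\mathcal X_i}$ and $b_i\in[\delta,1]^{\mathcal Y_i}$, for $i=0,1$;
- probability measures $\pi_i$ on $\mathcal X_i\times\mathcal Y_i$, for $i=0,1$;
- a probability measure $\Pi$ on $\mathcal X_0\times\mathcal Y_0\times\mathcal X_1\times\mathcal Y_1$.

These tuples form a compact convex set. To each tuple, assign the set of all tuples $(\tilde a_i,\tilde b_i,\tilde\pi_i,\tilde\Pi)$ with the following properties.

(i) $\tilde\pi_i$ minimizes $\sum_{x,y}|x-y|^2\pi(x,y)$ over probability measures $\pi$ satisfying, for all $x$ and $y$,
$$a_i(x)\sum_{y'}\pi(x,y')\le\mu_i(x),\qquad b_i(y)\sum_{x'}\pi(x',y)\le\nu_i(y).\tag{7}$$

(ii) $\tilde\Pi$ maximizes the integral of $\langle x_0,y_1\rangle+\langle y_0,x_1\rangle$ over couplings of $\pi_0$ and $\pi_1$.

(iii) For all $x$ and $y$,
$$\tilde a_i(x)\,\Pi(x_i=x)=\int_{\{x_i=x\}}\omega\,d\Pi,\qquad\tilde b_i(y)\,\Pi(y_i=y)=\int_{\{y_i=y\}}(1-\omega)\,d\Pi.$$

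Each condition has a nonempty convex set of solutions and a closed graph. For (iii) this is immediate.

For (i), the total masses of $\mu_i$ and $\nu_i$ exceed $1$, so the product of their normalizations satisfies (7) strictly. The feasible set is thus nonempty and continuous in $(a_i,b_i)$, and Berge's maximum theorem applies.

For (ii), a coupling is a maximizer exactly when its support satisfies the third condition of Definition 2. On a finite space this property passes to limits.

Kakutani's theorem now gives a fixed point $(a_i,b_i,\pi_i,\Pi)$.

**Step 2: Properties of the fixed point.** By (ii), the marginals of $\Pi$ on pairs are $\pi_0$ and $\pi_1$. So (iii) and (7) give the two marginal inequalities in (3).

The constraints (7) involve only the marginals of $\pi$. Hence $\pi_i$ minimizes the quadratic cost among couplings of its own marginals, and its support is cyclically monotone. Together with (ii), this shows that $\operatorname{supp}\Pi$ is aligned.

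It remains to bound the distances. Let $E\subset\mathcal X_i$ and $F\subset\mathcal Y_i$ be the points where (7) is an equality for $\pi_i$. By (iii),
$$\mu_i(E)+\nu_i(F)\le\int\omega\,d\Pi+\int(1-\omega)\,d\Pi=1<m_{t_i}(\mu_i,\nu_i).$$
If every pair at distance at most $t_i$ had $x\in E$ or $y\in F$, the matched mass would be at most $\mu_i(E)+\nu_i(F)$. So some $x\in\mathcal X_i\setminus E$ and $y\in\mathcal Y_i\setminus F$ satisfy $|x-y|\le t_i$.

Suppose that $\pi_i$ charged a pair at distance greater than $t_i$. Moving a little of its mass to $(x,y)$ would preserve (7) and lower the cost, contradicting (i). This proves (3) for finite supports.

**Step 3: General measures.** Push the four measures forward by a Borel map that has finite range on their supports and moves points by at most $1/n$. The images have matched mass greater than $1$ at distance $t_i+2/n$. Steps 1 and 2 give measures $\Pi_n$ on a common compact set. Pass to a subsequence converging weakly to $\Pi$.

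Every point of $\operatorname{supp}\Pi$ is a limit of points of $\operatorname{supp}\Pi_n$. So the support of $\Pi$ is aligned, and $|x_i-y_i|\le t_i$ on it. The marginal inequalities pass to the limit because $\omega$ is continuous. ∎

## 4 Optimal adversarial risk for log-concave classes

A measure on a Hilbert space is *log-concave* if $\mu((1-\lambda)K+\lambda L)\ge\mu(K)^{1-\lambda}\mu(L)^\lambda$ for all compact $K,L$ and all $\lambda\in(0,1)$. Write $\nu_z$ for the translate of $\nu$ by $z$.

**Theorem 2.**

(a) *If $\mu$ and $\nu$ have $\gamma$-concave densities on $\mathbb R^d$, where $\gamma\ge-1/d$, then the optimal risk $m_{2\epsilon}(\mu,\nu_z)$ is a $\frac{\gamma}{1+d\gamma}$-concave function of $(\epsilon,z)$.*

(b) *If $\mu$ and $\nu$ are log-concave measures on a separable Hilbert space, then $m_{2\epsilon}(e^u\mu,e^v\nu_z)$ is log-concave in $(\epsilon,z,u,v)$. In particular, $\epsilon\mapsto R^*_\epsilon$ is log-concave.*

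The table lists some cases. Each conclusion holds on the interval where $R_\epsilon^*>0$.

| Class distributions | Shape of the risk curve |
|---|---|
| Gaussian, with any means and covariances | $\log R^*_\epsilon$ is concave |
| Uniform on two convex bodies in $\mathbb R^d$ | $(R^*_\epsilon)^{1/d}$ is concave |
| Triangular on the line | $(R^*_\epsilon)^{1/2}$ is concave |
| Multivariate Student, $n$ degrees of freedom | $(R^*_\epsilon)^{-1/n}$ is convex |

The theorem also applies to Gaussian data augmentation, as considered in [19], once the noise is large. Suppose a class lies in a ball of radius $r$ and is convolved with $\mathcal N(0,\sigma^2I)$. Its negative log-density then has Hessian at least $(\sigma^{-2}-r^2\sigma^{-4})I$, so the class is log-concave when $\sigma\ge r$.

To state the consequences, define
$$P^+_\epsilon(A)=\liminf_{h\downarrow0}\frac{R_{\epsilon+h}(A)-R_\epsilon(A)}h,\qquad P^-_\epsilon(A)=\limsup_{h\downarrow0}\frac{R_\epsilon(A)-R_{\epsilon-h}(A)}h.$$
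These are the weighted surface areas of the two error regions of $A$, measured from outside and from inside. For continuous densities $f,g$ and a compact smooth boundary, $P_0^+(A)=\int_{\partial A}(f+g)$. In the following corollaries, $\mu$ and $\nu$ are log-concave.

**Corollary 2 (Adversarial and Bayes risk).** *Suppose that $R_0^*>0$, and let $A_0$ be a Bayes classifier. For all $\epsilon,s\ge0$,*
$$R^*_\epsilon\le R^*_0\exp\Big(\epsilon\,\frac{P_0^+(A_0)}{R_0^*}\Big),\qquad R^*_{(1+s)\epsilon}\le R^*_\epsilon\Big(\frac{R^*_\epsilon}{R^*_0}\Big)^s.\tag{8}$$
*For equal priors, let $W_1$ and $W_\infty$ be the Wasserstein distances between the class distributions. Whenever the relevant distance is positive and finite,*
$$2R^*_\epsilon\ge(2R^*_0)^{1-2\epsilon/W_\infty}\ \ (2\epsilon\le W_\infty),\qquad 4R^*_\epsilon\ge(4R^*_0)^{1-\epsilon/W_1}\ \ (\epsilon\le W_1).\tag{9}$$

Thus the perimeter that describes the first-order effect of the adversary also bounds the optimal risk at every budget. The lower bounds need no concentration constant. They remain positive at small budgets, where the Wasserstein bounds of [19] are vacuous.

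**Corollary 3 (Optimal decision boundaries).** *Let $0\le\epsilon<\epsilon'$ and $R^*_\epsilon>0$. If $A$ is optimal at budget $\epsilon$ and $A'$ is optimal at budget $\epsilon'$, then*
$$\frac{P^-_{\epsilon'}(A')}{R^*_{\epsilon'}}\ \le\ \frac{\log R^*_{\epsilon'}-\log R^*_\epsilon}{\epsilon'-\epsilon}\ \le\ \frac{P^+_\epsilon(A)}{R^*_\epsilon}.\tag{10}$$
*Each inequality requires only the classifier that appears in it.*

Boundary area per unit of risk can therefore only decrease with the budget, even across abrupt changes of the classifier. If $R_0^*>0$, an optimal classifier at budget $\epsilon>0$ has
$$P^-_\epsilon(A)\le\epsilon^{-1}R^*_\epsilon\log(R^*_\epsilon/R^*_0).$$
Unlike the reverse isoperimetric inequalities for arbitrary parallel sets [13], this bound does not involve the dimension.

**Corollary 4 (Translations).** *If $\mu$ and $\nu$ are symmetric about the origin, then $m_{2\epsilon}(\mu,\nu_{sz})$ is nonincreasing in $s\ge0$. If $\mu$ and $\nu$ are probability measures, symmetric or not, then $z\mapsto W_\infty(\mu,\nu_z)$ is convex.*

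The first statement is an analogue of Anderson's theorem [2]: moving the centers apart never makes robust classification harder.

### 4.1 Proofs of Theorem 2 and Corollaries 2–4

*Proof of Theorem 2.* Let $f,g$ be the densities. For (a), apply Theorem 1 with $f_i=f$, $g_i=g(\cdot-z_i)$ and $t_i=2\epsilon_i$. Inserting the factors $e^{u_i}$ and $e^{v_i}$ proves (b) for log-concave densities on $\mathbb R^d$.

For general measures, project onto the first $n$ vectors of an orthonormal basis, or onto the whole space if its dimension is at most $n$. Then convolve with the uniform distribution on the ball of radius $1/n$ in that subspace. Projection and convolution preserve log-concavity, and an absolutely continuous log-concave measure has a log-concave density [4, 18]. So (b) holds for the resulting measures, with $z$ replaced by its projection.

By Lemma 1(c), their matched masses are at least the original ones. The measures converge weakly, so upper semicontinuity shows that the matched masses converge. A pointwise limit of log-concave functions is log-concave. ∎

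*Proof of Corollary 3.* Let $\sigma$ be the middle term of (10). For $0<h<\epsilon'-\epsilon$, log-concavity gives
$$R_{\epsilon+h}(A)\ge R^*_{\epsilon+h}\ge R^*_\epsilon e^{\sigma h},\qquad R_{\epsilon'-h}(A')\ge R^*_{\epsilon'-h}\ge R^*_{\epsilon'}e^{-\sigma h}.$$
Subtract $R_\epsilon(A)=R_\epsilon^*$ and $R_{\epsilon'}(A')=R^*_{\epsilon'}$ respectively, divide by $h$, and let $h\downarrow0$. ∎

*Proof of Corollary 2.* The first bound in (8) is the right half of (10), started at budget zero. The second is log-concavity at the budgets $0$, $\epsilon$ and $(1+s)\epsilon$. For equal priors, $R^*_{W_\infty/2}=1/2$, and Markov's inequality gives $R^*_{W_1}\ge1/4$; see [19]. Interpolating between zero and these budgets gives (9). ∎

*Proof of Corollary 4.* For symmetric classes, the function of $s\in\mathbb R$ is even and log-concave, hence nonincreasing for $s\geq0$. For probability measures, $W_\infty(\mu,\nu_z)\le t$ exactly when $m_t(\mu,\nu_z)\ge1$ [19]. By Theorem 2, these pairs $(t,z)$ form a convex set. ∎

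## 5 Log-concavity for continuous loss functions

Let $w:\mathbb R\to[0,\infty)$ be nonincreasing, with $\phi(r)=\int_r^\infty w$ finite. The optimal adversarial risk for the margin loss $\phi$ is
$$R^{\phi,*}_\epsilon=\inf_h\ \int\sup_{|x'-x|\le\epsilon}\phi(-h(x'))\,d\mu(x)+\int\sup_{|y'-y|\le\epsilon}\phi(h(y'))\,d\nu(y),$$
where $h$ ranges over real Borel functions.

**Theorem 3.** *If $\mu$, $\nu$ and $w$ are log-concave, then $\epsilon\mapsto R^{\phi,*}_\epsilon$ is log-concave. This includes the hinge, squared hinge, logistic and exponential losses.*

We use the following decomposition into $0$-$1$ problems. Level-set decompositions and duality for adversarial surrogate risks appear in [6, 12].

**Lemma 4 (Proof in Appendix B).** $\displaystyle R^{\phi,*}_\epsilon=\int_{\mathbb R}m_{2\epsilon}\big(w(-\theta)\mu,\,w(\theta)\nu\big)\,d\theta.$

*Proof of Theorem 3.* The function $m_{2\epsilon}(e^u\mu,e^v\nu)$ is log-concave by Theorem 2(b), and it is nondecreasing in $u$ and $v$. Substitute the concave functions $u=\log w(-\theta)$ and $v=\log w(\theta)$. The integrand in Lemma 4 is then log-concave in $(\epsilon,\theta)$, with value zero where either weight vanishes. By Prékopa's theorem [18], integrating out $\theta$ preserves log-concavity.

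The four losses have $w(\theta)=\mathbf 1\{\theta<1\}$, $2(1-\theta)_+$, $(1+e^\theta)^{-1}$ and $e^{-\theta}$, all of which are log-concave. ∎

## 6 Examples

All examples have equal priors.

### 6.1 Sharpness of the bounds

Take the Laplace densities $\frac12e^{-|x|}$ and $\frac12e^{-|x-\Delta|}$, with $2\epsilon\le\Delta$. Translating the first by $2\epsilon$ and matching the common part gives $R^*_\epsilon\ge\frac12e^{\epsilon-\Delta/2}$. The threshold at $\Delta/2$ attains this value. Here $W_\infty=\Delta$ and $P_0^+(A_0)=R_0^*$, so the first bounds in (8) and (9) are both equalities.

For $\gamma\in(0,\infty]$, let one class have density proportional to $x_1^{1/\gamma}$ on $\{x\in\mathbb R^d:|x|\le2x_1\le2\}$, where $x_1$ is the first coordinate. Let the other class be its reflection through the origin. For $2\epsilon\le1$ the truncation of the cones plays no role, and scaling gives $R^*_\epsilon=c\,\epsilon^{d+1/\gamma}$ with $c>0$. So the exponent in Theorem 2(a) is sharp even when only the budget varies.

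Optimizing the classifier is essential. For uniform classes on $[-1,0]$ and $[\frac12,\frac32]$, the Bayes classifier $(0,\infty)$ has risk $\frac12\epsilon+\frac12(\epsilon-\frac12)_+$ for $\epsilon\le1$. This function is not log-concave.

### 6.2 Failure for $\ell_\infty$ attacks

The classical Brunn–Minkowski inequality does not depend on a choice of norm. The inequality for couplings does.

**Theorem 4.** *There are two log-concave densities on $\mathbb R^4$ whose optimal risks under $\ell_\infty$ attacks satisfy $R^*_{7/8}\,R^*_{9/8}>(R^*_1)^2$.*

*Proof.* Let each of $(a,r)$ and $(b,s)$ be uniform on $[-1,1]\times[0,3]$, and put
$$X=-\Big(r+a,\ r-a,\ \frac{r+a}2,\ \frac{r-a}2\Big),\qquad Y=\Big(s-b,\ s+b,\ 1+\frac{s+b}2,\ 1+\frac{s-b}2\Big).$$
Both laws are log-concave. Write $m_t$ for their matched mass in $\ell_\infty$. We have $\|X-Y\|_\infty\le t$ exactly when
$$r+s\le\tau_t(a,b):=\min\{t-|a-b|,\ 2t-2-|a+b|\}.$$
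Since $\tau_2=2-|a|-|b|$, a pair within distance $2$ has $r\le1-|a|$ or $s\le1-|b|$. Each event has probability $1/6$, so $m_2\le1/3$.

For lower bounds, take $b=a$ or $b=-a$. Set $s=\tau_t-r$ if $r\le\tau_t$, and $s=r$ otherwise. For $t\le3$ this is a coupling, and it gives $m_t\ge\mathbb E[\tau_t]/3$. The two choices yield
$$m_{9/4}\ge\tfrac13\,\mathbb E\min\{\tfrac94,\tfrac52-2|a|\}=\tfrac13\cdot\tfrac{95}{64},\qquad m_{7/4}\ge\tfrac13\,\mathbb E\min\{\tfrac74-2|a|,\tfrac32\}=\tfrac13\cdot\tfrac{47}{64}.$$
As $95\cdot47>64^2$, we have $m_{7/4}\,m_{9/4}>m_2^2$.

Finally, convolve both laws with the uniform distribution on a small ball. This gives log-concave densities. By Lemma 1(c), the three matched masses converge as the radius tends to zero, so the strict inequality persists. ∎

## 7 Discussion

Matched mass obeys the same Brunn–Minkowski inequalities as volume. For log-concave classes, this constrains the whole risk curve and the size of optimal decision boundaries without identifying an optimal coupling. The Euclidean norm enters in Step 2 of Lemma 3, where a single cost both produces cyclically monotone plans and separates admissible pairs from inadmissible ones. Theorem 4 shows that some restriction on the norm is needed. We do not know exactly which norms are admissible.

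Several other questions remain open. The proof is not constructive, and so it does not supply the general explicit coupling that Pydi and Jog asked for. We have not determined the equality cases of (2). For Gaussians with a common covariance and equal priors, $\Phi^{-1}(R^*_\epsilon)$ is affine until the risk reaches $1/2$, where $\Phi$ is the standard normal distribution function. Concavity of this function for arbitrary covariances would be an Ehrhard inequality for couplings.

## Appendix A: Proof of Lemma 1

(a) We use Strassen's theorem [21, Theorem 1.27]. For measures $\mu',\nu'$ of equal mass on a Polish space and a closed relation $C$, it states that
$$\sup_\pi\pi(C)=\inf_{S\text{ closed}}\big[\mu'(S^c)+\nu'(C(S))\big].$$
Here $\pi$ ranges over couplings, and $C(S)$ is the set of points related to some point of $S$.

Adjoin an isolated point to the space, related to nothing, and place mass on it to equalize the total masses of $\mu$ and $\nu$. Take $C=\{|x-y|\le t\}$. Every partial coupling extends to a coupling, so the left side is $m_t(\mu,\nu)$. On the right, including the new point in $S$ never increases the value. Inner regularity then allows $S$ to be compact.

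(b) If $|x-y|\le2\epsilon$, the midpoint lies in $A$ or in $A^c$. Hence $x\in A^{\oplus\epsilon}$ or $y\in(A^c)^{\oplus\epsilon}$, which gives $R_\epsilon(A)\ge m_{2\epsilon}(\mu,\nu)$. Conversely, for compact $S$, the classifier $A=(S^{\oplus\epsilon})^c$ has $A^{\oplus\epsilon}\subset S^c$ and $(A^c)^{\oplus\epsilon}=S^{\oplus2\epsilon}$. Now apply (a).

(c) Partial couplings of weakly convergent sequences are tight. Any weak limit is a partial coupling of the limit measures, supported on the closed set $\{|x-y|\le t\}$. This gives upper semicontinuity. For the second assertion, apply the contraction, or add the same noise vector, to both points of each matched pair. ∎

## Appendix B: Proof of Lemma 4

Given $h$, put $A_\theta=\{h>\theta\}$. The layer-cake formula writes its adversarial $\phi$-risk as
$$\int_{\mathbb R}\Big[w(-\theta)\,\mu(A_\theta^{\oplus\epsilon})+w(\theta)\,\nu\big((A_\theta^c)^{\oplus\epsilon}\big)\Big]\,d\theta.$$
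Lemma 1(b) gives the lower bound.

For the upper bound, divide $[-L,L]$ into consecutive intervals $I_1,\dots,I_n$ of equal length. The numbers $a_j=\int_{I_j}w(-\theta)\,d\theta$ are nondecreasing, and the numbers $b_j=\int_{I_j}w(\theta)\,d\theta$ are nonincreasing. Given Borel sets $B_1,\dots,B_n$, let $k(x)$ count those containing $x$, and put $h=-L+2Lk/n$. Then
$$\phi(-h)=\phi(L)+\sum_{j\le k}a_j\le\phi(L)+\sum_ja_j\mathbf 1_{B_j},$$
$$\phi(h)=\phi(L)+\sum_{j>k}b_j\le\phi(L)+\sum_jb_j\mathbf 1_{B_j^c}.$$
Take suprema over $\epsilon$-balls, integrate, and optimize each $B_j$ separately. Since $\mu+\nu$ has mass $1$, this gives
$$R^{\phi,*}_\epsilon\le\phi(L)+\sum_jm_{2\epsilon}(a_j\mu,b_j\nu).$$
By the homogeneity and Lipschitz property in Lemma 1(a), the sum tends to $\int_{-L}^Lm_{2\epsilon}(w(-\theta)\mu,w(\theta)\nu)\,d\theta$ as $n\to\infty$. Letting $L\to\infty$ completes the proof. ∎
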